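# An Elementary Proof of the Bayesian Generalization Error Bound for One-dimensional Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear dynamical system with a redundant hidden state is a singular statistical model. For a one-dimensional system trained on $n$ sequences of white noise, Naito and Yamazaki bounded the Bayesian generalization error by $1/(2n)-1/(n\log n)+o(1/(n\log n))$. Their argument invokes a general theorem based on resolution of singularities. This paper gives a self-contained proof by calculus, whose core is one integration by parts in the data and one in the parameter. It yields the stronger bound $1/(4n)+o(1/n)$, and it covers normal priors as well as compactly supported ones.

**Keywords:** Linear Dynamical Systems, Bayesian Learning, Singular Models, Stein's Identity

## 1 Introduction

Linear dynamical systems describe a time series as a noisy image of a hidden state. When the coefficients are known, the state can be tracked by the Kalman filter [3]. When they must be learned, the system becomes a parametric model. This model is *singular*: different coefficients can give the same distribution, and the Fisher information degenerates.

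Naito and Yamazaki [5] studied the basic case, in which the learner has one hidden variable and the true process has none. They found a pole of a zeta function and converted it into a bound on the generalization error by Watanabe's algebraic geometrical method [8]. They later treated general dimensions [6]. Finding the pole takes a few lines, and the difficulty lies in the conversion. A complete proof that the largest pole determines the leading term of the error is given in [9]. It uses Hironaka's resolution theorem, weak convergence of an empirical process on the resolved manifold, and partial integration for the limiting Gaussian process.

The present paper proves the main theorem of [5] without these tools. The plan of bounding posterior moments, expanding the error to second order and integrating by parts is taken from [9]. Direct rescaling at a cone-type singularity appears in [1, 10], and Stein's identity [7] was applied to Bayesian predictive risk in [2, 4]. The contribution here is that, for this system, the plan can be carried out at finite sample size. The derivative of the log likelihood with respect to the signal scale is exactly the expression that Stein's identity evaluates, so no limiting process has to be constructed.

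Section 2 writes the system as a Gaussian covariance model. Section 3 defines the error and states the conditions on the prior. Section 4 proves the bound, and Section 5 discusses the proof.

## 2 Linear Dynamical Systems

The learning model is
$$z_{t+1}=az_t+d\eta_t,\qquad x_t=cz_t+v_t,\qquad z_1=0, \tag{1}$$
where the noises $\eta_t,v_t$ are independent standard normal variables and the parameter is $w=(a,c,d)\in\mathbf R^3$. One observation is a sequence $X=(x_1,\dots,x_T)^\top$ of fixed length, with density $p(X|w)$. The true density is $q(X)=\mathcal N(X|0,I)$. We assume $T\ge2$, since for $T=1$ the model equals $q$ and the error is zero.

Solving Eq. 1 gives $x_t=v_t+cd\sum_{j<t}a^{t-1-j}\eta_j$. Hence
$$p(X|w)=\mathcal N(X\,|\,0,\ I+s^2K(a)),\qquad s=cd,$$
where $K(a)$ is positive semidefinite. Let $k_1(a),\dots,k_T(a)$ be its eigenvalues. The largest is at least $1$, because $K(a)_{22}=1$.

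Put $B=I-(I+s^2K(a))^{-1}$, a symmetric matrix with eigenvalues $s^2k_j/(1+s^2k_j)\in[0,1)$. Then
$$f(X,w):=\log\frac{p(X|w)}{q(X)}=\frac12\operatorname{tr}\big(B(XX^\top-I)\big)-H, \tag{2}$$
where $H=H(w)$ is the Kullback information from $q$ to the model:
$$H=-\frac12\big(\operatorname{tr}B+\log\det(I-B)\big)=\sum_{m\ge2}\frac{\operatorname{tr}B^m}{2m}=\frac12\sum_j\int_0^{s^2k_j}\frac{t\,dt}{(1+t)^2}. \tag{3}$$

Let $|\cdot|$ denote the Frobenius norm. The first term of the series is $|B|^2/4$. The others sum to at most $|B|H$, since $\operatorname{tr}B^m\le|B|\operatorname{tr}B^{m-1}$. Therefore
$$\tfrac14|B|^2\le H\le\tfrac14|B|^2+2H^{3/2}\qquad\text{for all }w. \tag{4}$$
Differentiating in an eigenbasis of $K(a)$ also gives
$$s\,\partial_sB=2(B-B^2),\qquad s\,\partial_sH=|B|^2. \tag{5}$$

## 3 Bayesian Learning and the Generalization Error

Let the training sequences $X_1,\dots,X_n$ and a test sequence $X$ be drawn independently from $q$. We write $E$ and $E_X$ for the respective expectations. For a prior density $\varphi(w)$, the posterior is proportional to $e^{\ell}\varphi$, where
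$$\ell=\sum_{i=1}^nf(X_i,w)=\frac12\operatorname{tr}(BY)-nH,\qquad S=\sum_{i=1}^nX_iX_i^\top,\qquad Y=S-nI. \tag{6}$$
Let $\langle\cdot\rangle$ be the posterior average. The predictive density is $\langle p(X|w)\rangle$, and the generalization error is
$$G(n)=E\,E_X\Big[\log\frac{q(X)}{\langle p(X|w)\rangle}\Big]=-E\,E_X\log\langle e^{f}\rangle. \tag{7}$$

The theorem in [5] leaves the conditions on the prior implicit. Some condition is needed, since a prior supported away from the true parameter set $\{cd=0\}$ cannot learn $q$. We assume that
$$\varphi(a,c,d)\le\frac{g(a)}{1+|c|+|d|}$$
for an integrable function $g$, and that one of the following holds.

- **(A)** $\varphi$ is continuous at almost every point of the line $\{c=d=0\}$, and is not almost everywhere zero on that line.
- **(B)** $\varphi$ is continuous at almost every point of the two planes $\{cd=0\}$, is not almost everywhere zero on their union, and satisfies $\varphi\le g(a)(|c|+|d|)$.

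Case (A) is the setting of [5], whose double pole comes from a point with $c=d=0$. It includes all nondegenerate normal priors, and all continuous compactly supported priors that are positive at such a point.

Case (B) adds priors that vanish on the line. In particular, every compactly supported Lipschitz prior that is positive at some true parameter satisfies (A) or (B).

Averaging $\varphi$ over the signs of $c$ and $d$ does not change $G(n)$, so it is enough that a version of this average satisfies the conditions. This admits constraints such as $d\ge0$.

## 4 Analysis of the Generalization Error

### 4.1 Theoretical analysis

**Theorem 4.1** *For the models of Section 2 and any prior as in Section 3,*
$$G(n)\le\frac1{4n}+o\Big(\frac1n\Big). \tag{8}$$

**Proof:** Steps 1 and 2 show that the posterior concentrates where $H$ is of order $1/n$. Step 3 bounds $G(n)$ in terms of the posterior mean $\langle B\rangle$, and Step 4 evaluates that bound. Throughout, $n$ is sufficiently large, and $C$ denotes positive constants depending only on $T$ and $\varphi$.

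**Step 1. The prior is flat on the scale $s\sim n^{-1/4}$.** Splitting into the regions $|c|\ge|d|$ and $|c|<|d|$, we find that the prior density of $(a,s)$ is
$$\rho(a,s)=\int_{|c|\ge\sqrt{|s|}}\big[\varphi(a,c,s/c)+\varphi(a,s/c,c)\big]\frac{dc}{|c|}\ \le\ 4g(a)\log\big(1+|s|^{-1/2}\big).$$

In case (A), fix a continuity point $(a,0,0)$ with $g(a)<\infty$, and a small $\epsilon>0$. The range $|c|>\epsilon$ contributes $O(1)$ as $s\to0$. The remaining range has $dc/|c|$-measure $\log(1/|s|)+O(1)$, and there the bracket is uniformly close to $2\varphi(a,0,0)$ because $|s/c|\le|c|\le\epsilon$. Thus $\rho(a,s)/\log(1/|s|)\to2\varphi(a,0,0)$. We set $\rho_n(a,u)=\rho(a,n^{-1/4}u)/\log n$.

In case (B), the integrand, including the factor $1/|c|$, is at most $4g(a)\min(1,c^{-2})$. Hence $\rho\le16g(a)$, and for almost every $a$ dominated convergence gives $\rho(a,s)\to\int[\varphi(a,c,0)+\varphi(a,0,c)]\,dc/|c|$. We set $\rho_n(a,u)=\rho(a,n^{-1/4}u)$.

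In both cases $\rho_n$ is proportional to the prior density of $(a,u)$, where $u=n^{1/4}s$, and
$$\rho_n(a,u)\le Cg(a)(1+|u|^{-1/2}),\qquad \rho_n(a,u)\to\rho_\infty(a)\ \text{ a.e.},\qquad 0<\int\rho_\infty\,da<\infty. \tag{9}$$

In these coordinates Eq. 3 reads
$$nH=\frac12\sum_j\int_0^{u^2k_j}\frac{t\,dt}{(1+t/\sqrt n)^2}\ \le\ \frac{u^4|K(a)|^2}{4}. \tag{10}$$
For $n\ge36$ and $t\ge6$, the integrand is at least $9/t$. Keeping only the largest eigenvalue gives $nH\ge4\log(u^2/6)$ when $u^2\ge6$. Consequently, for all $(a,u)$,
$$e^{-nH/4}\le\frac7{1+u^2}. \tag{11}$$
With integrals taken over $(a,u)\in\mathbf R^2$, we conclude that
$$\int e^{-nH/4}\rho_n\le C,\qquad \delta_n:=\int e^{-nH/4}|\rho_n-\rho_\infty|\to0,\qquad \int e^{-3nH/2}\rho_n\ge\frac1C. \tag{12}$$
The first two statements follow from Eqs. 9 and 11 by dominated convergence. The third follows from Eqs. 9 and 10 by Fatou's lemma.

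**Step 2. Posterior moments.** Put $\xi=|Y|/\sqrt n$. Each entry of $Y$ is a sum of $n$ i.i.d. centered variables having all moments, so every moment of $\xi$ is bounded in $n$. By Eqs. 4 and 6,
$$|\ell+nH|\le\xi\sqrt{nH}\le\tfrac12\xi^2+\tfrac12nH.$$
Together with Eq. 12, this gives
$$e^\ell\le e^{\xi^2/2-nH/2},\qquad Z:=\int e^\ell\rho_n\ge\frac{e^{-\xi^2/2}}{C}, \tag{13}$$
and hence $\langle e^{nH/4-\xi^2}\rangle\le C$. Since $\max(y,0)^k\le Ce^y$ for $1\le k\le3$, it follows that
$$\langle(nH)^k\rangle\le C(1+\xi^{2k})\qquad(1\le k\le3). \tag{14}$$

**Step 3. Reduction to the posterior mean.** If $\langle U\rangle=0$, $\langle U^2\rangle=\sigma^2$ and $\langle|U|^3\rangle=\mu<\infty$, then
$$\log\langle e^U\rangle\ge\sigma^2/2-\mu. \tag{15}$$
For $\mu\ge\sigma^2/2$ this follows from Jensen's inequality. Otherwise $\sigma^3\le\mu<\sigma^2/2$, so $\sigma^4\le\mu$ and $y:=\sigma^2/2-\mu/6\ge0$. The inequality $e^U\ge1+U+U^2/2+U^3/6$ then gives
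$$\log\langle e^U\rangle\ge\log(1+y)\ge y-y^2/2\ge y-\sigma^4/8\ge\sigma^2/2-\mu.$$

Apply Eq. 15 to $U=f-\langle f\rangle$:
$$-\log\langle e^f\rangle\le-\langle f\rangle-\tfrac12\langle U^2\rangle+8\langle|f|^3\rangle.$$
We average this over the test sequence. By Eqs. 2 and 4, and because $\operatorname{Var}_X(X^\top MX)=2|M|^2$ for symmetric $M$,
$$E_Xf=-H,\qquad E_XU^2\ge\tfrac12|B-\langle B\rangle|^2,\qquad E_X|f|^3\le C(H^{3/2}+H^3).$$
Using Eqs. 4 and 14, we obtain
$$G(n)\le E\Big[\langle H\rangle-\tfrac14\langle|B|^2\rangle+\tfrac14|\langle B\rangle|^2+C\langle H^{3/2}+H^3\rangle\Big]\le\tfrac14E|\langle B\rangle|^2+Cn^{-3/2}. \tag{16}$$

**Step 4. Two integrations by parts.** By Eqs. 5 and 6,
$$D:=-u\,\partial_u\ell=n|B|^2-\operatorname{tr}\big((B-B^2)Y\big)=\operatorname{tr}(B^2S)-\operatorname{tr}(BY).$$
Since $|B-B^2|\le|B|\le2\sqrt H$, we have $|D|\le5nH+\xi^2$. We compute $E\langle D\rangle$ in two ways.

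*In the data.* Integration by parts against the normal density gives Stein's identity $E[X_i^\top F]=E[\operatorname{div}_{X_i}F]$. It holds for any $C^1$ vector field $F$ that, together with its first derivatives, grows at most polynomially. Take $F=\langle B\rangle X_i$. Since $B$ is bounded and $\ell\le\frac12\operatorname{tr}S$, we may differentiate under the posterior integral. From $\nabla_{X_i}\ell=BX_i$ we see that the growth condition holds and that
$$\operatorname{div}_{X_i}F=\operatorname{tr}\langle B\rangle+X_i^\top\big(\langle B^2\rangle-\langle B\rangle^2\big)X_i.$$
Summing over $i$ gives $E\operatorname{tr}(\langle B\rangle Y)=E\operatorname{tr}\big((\langle B^2\rangle-\langle B\rangle^2)S\big)$. This is the exact identity
$$E\langle D\rangle=E\operatorname{tr}\big(\langle B\rangle^2S\big). \tag{17}$$
Now $S=nI+Y$ and $|\operatorname{tr}(\langle B\rangle^2Y)|\le4\sqrt n\,\xi\langle H\rangle$. By Eq. 14,
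$$E\langle D\rangle=nE|\langle B\rangle|^2+O(n^{-1/2}). \tag{18}$$

*In the parameter.* We have $(1-D)e^\ell=\partial_u(ue^\ell)$. By Eqs. 11 and 13, $ue^\ell\to0$ as $|u|\to\infty$, and
$$|1-D|\,e^\ell\le C(1+\xi^2)\,e^{\xi^2/2}e^{-nH/4}.$$
Because $\rho_\infty$ does not depend on $u$, it follows that $\int(1-D)e^\ell\rho_\infty=0$. Therefore
$$|1-\langle D\rangle|=\frac1Z\Big|\int(1-D)e^\ell(\rho_n-\rho_\infty)\Big|\le C(1+\xi^2)e^{\xi^2}\delta_n.$$
Eq. 14 also gives $|1-\langle D\rangle|\le C(1+\xi^2)$. For $R>0$, use the first bound on $\{\xi\le R\}$ and the second on $\{\xi>R\}$:
$$E|1-\langle D\rangle|\le C(1+R^2)e^{R^2}\delta_n+\frac CR\,E[\xi+\xi^3].$$
Letting $n\to\infty$ and then $R\to\infty$ shows that $E\langle D\rangle\to1$.

By Eq. 18, $nE|\langle B\rangle|^2\to1$. Substitution in Eq. 16 proves Eq. 8.

**End of Proof**

The main theorem of [5] follows, with no remainder term.

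**Corollary 4.1 (Theorem 4.1 of [5])** *In the same setting, for all sufficiently large $n$,*
$$G(n)\le\frac1{2n}-\frac1{n\log n}.$$

**Proof:** We have $\limsup nG(n)\le1/4$, whereas $1/2-1/\log n\to1/2$.

**End of Proof**

### 4.2 The normal prior

The experiments in [5] use a normal prior. If the prior makes $c$ independent of $(a,d)$ with distribution $\mathcal N(0,\tau^2)$, the second integration by parts is also exact. Indeed, $c\,\partial_c\ell=-D$, so $\int\partial_c(c\,e^\ell\varphi)\,dw=0$ says that $\langle D\rangle=1-\langle c^2\rangle/\tau^2$. Eq. 17 becomes
$$E\operatorname{tr}\big(\langle B\rangle^2S\big)=1-\frac{E\langle c^2\rangle}{\tau^2}\le1\qquad\text{for every }n.$$
For such a prior, this line replaces the second half of Step 4.

## 5 Discussions and Conclusions

First, consider the constant in the bound. The argument of [5] compares $H$ with $(cd)^2$. The covariance, however, differs from $I$ only at order $(cd)^2$, so by Eq. 4 the Kullback information is locally of order $(cd)^4$. The value $1/4$ is what the general theory [8, 9] assigns to this order of vanishing, and we claim no novelty for it. The gap between $1/4$ and $1/2$ absorbs the term $1/(n\log n)$, so no second-order asymptotics are required.

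Next, consider why the general machinery can be avoided. Eq. 4 compares $H$ with $|B|^2$ on the whole parameter space, and the product $cd$ supplies a scaling coordinate. These two facts replace resolution of singularities. The log likelihood is affine in the single matrix $Y$, so the Cauchy–Schwarz inequality replaces empirical process theory. Eq. 17 holds at every sample size, so even the central limit theorem is unnecessary. The estimates are global in $w$, which is why normal priors are covered although [9] assumes a compact parameter set.

In conclusion, the bound of Naito and Yamazaki follows, in a stronger form, from elementary moment estimates and two integrations by parts. We have treated their main theorem, where $z_1=0$. Their separate corollary on an unknown initial state, and the higher-dimensional systems of [6], are not addressed here.

## References

[1] S. Amari, H. Park, and T. Ozeki. Singularities affect dynamics of learning in neuromanifolds. *Neural Computation*, Vol. 18, pp. 1007–1065, 2006.

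[2] E. I. George, F. Liang, and X. Xu. Improved minimax predictive densities under Kullback–Leibler loss. *Annals of Statistics*, Vol. 34, pp. 78–91, 2006.

[3] R. E. Kalman. A new approach to linear filtering and prediction problems. *J. Basic Engineering*, Vol. 82, pp. 35–45, 1960.

[4] F. Komaki. A shrinkage predictive distribution for multivariate normal observables. *Biometrika*, Vol. 88, pp. 859–864, 2001.

[5] T. Naito and K. Yamazaki. Singularities of one-dimensional linear dynamical systems and its effect on the Bayesian generalization error. *Technical Report on Information-Based Induction Sciences (IBIS2009)*, 2009.

[6] T. Naito and K. Yamazaki. Asymptotic marginal likelihood on linear dynamical systems. *IEICE Trans. on Information and Systems*, Vol. E97-D, pp. 884–892, 2014.

[7] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, Vol. 9, pp. 1135–1151, 1981.

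[8] S. Watanabe. Algebraic analysis for nonidentifiable learning machines. *Neural Computation*, Vol. 13, pp. 899–933, 2001.

[9] S. Watanabe. Equations of states in singular statistical estimation. *Neural Networks*, Vol. 23, pp. 20–34, 2010. arXiv:0712.0653.

[10] S. Watanabe and S. Amari. Learning coefficients of layered models when the true distribution mismatches the singularities. *Neural Computation*, Vol. 15, pp. 1013–1033, 2003.
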